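# PIECEWISE-LINEAR REGRESSION TREES FOR CONVEX FUNCTIONS: RATES AND AN ORACLE INEQUALITY FOR SUPPORT

Claude

*Autonomous unpublished manuscript*

*Abstract:* The SUPPORT method of Chaudhuri, Huang, Loh and Yao grows a piecewise-linear regression tree by applying a $t$ test and Levene's test to classes formed from residual signs. It stops by a cross-validatory look-ahead. Its existing theory assumes that the resulting partition is well behaved. Here the algorithm itself is analyzed. We assume that the $K$ regressors are independent, with log-concave densities bounded above and below, and that the errors are sub-Gaussian with a positive log-concave density. The regression function is a linear function plus a bounded, Lipschitz, convex one. The two tests are shown to detect curvature in every variable, with constants free of $K$. With suitable tuning, the prediction error of SUPPORT is then at most that of any axis-parallel piecewise-linear tree of a given depth, plus a slowly vanishing remainder. No additivity or sparsity is needed for this. If the convex part involves $s$ unknown variables, suitable tuning gives mean absolute error of order $(K\log n/n)^{2/(s+4)}$, which for fixed $K$ is minimax up to the logarithm. If that part is also smooth and strongly convex, and $K$ is fixed, the function and gradient estimates attain the optimal uniform rates, with or without smoothing. A variant that stops on P-values adapts to $s$.

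*Key words and phrases:* Convex regression, cross-validation, Levene's test, minimax rate, Prékopa–Leindler inequality, recursive partitioning.

## 1. Introduction

Suppose that $n$ independent cases follow the model $Y=g(X)+\epsilon$, where $X=(X_1,\ldots,X_K)$. A regression tree estimates $g$ by cutting the regressor space recursively and fitting a simple model in each piece. Most trees in use are greedy: each cut is chosen from the data in the current node and is never revised.

Chaudhuri, Huang, Loh and Yao (1994) proposed a greedy method, SUPPORT, that fits a linear model in each node and reads the cut from the signs of the residuals. The idea was carried on in GUIDE (Loh (2002)). Their consistency theorems apply to any partition satisfying certain conditions on size and shape. They left open whether the algorithm produces such a partition, and named its use of cross-validation as the main obstacle. The results of Chaudhuri, Lo, Loh and Yang (1995) and Chaudhuri and Loh (2002) are conditional in the same way. There is reason for doubt, because the rule discards the sizes of the residuals and examines only two moments of one regressor at a time. Schlosser, Hothorn and Zeileis (2019) give a simple model in which a related sign test has no power.

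The theory of other greedy regression trees rests mainly on one of two assumptions. The first is additivity of $g$ (Scornet, Biau and Vert (2015), Klusowski and Tian (2024), and, for linear leaves, Raymaekers, Rousseeuw, Verdonck and Yao (2024)). The second is that in every box some cut removes a fixed fraction of the variance of $g$ (Chi, Vossler, Fan and Lv (2022)). From this and further conditions, Xu, Cai and Tan (2026) obtain nearly minimax pointwise rates for CART. Convex functions need satisfy neither assumption. For example, $(x_1+x_2-1)_+$ violates the second on boxes that meet its support only in a small corner.

Nearly optimal rates are known for globally optimized trees (Donoho (1997), Xu, Ghosh and Tan (2026)) and for estimators built specially for convex regression (Kur and Putterman (2022)). Hannah and Dunson (2013) prove consistency of a partitioning method of the latter kind.

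The purpose of this paper is to show that SUPPORT itself, with its own split rule and stopping rule, succeeds when $g$ is convex. Under Conditions (a)–(c) of Section 3, which include independence of the regressors, we prove the following.

1. The population versions of the two statistics for a variable both vanish only if the residual does not depend on that variable. The statement is quantitative, with constants free of $K$ (Theorem 1).

2. The prediction mean square error (PMSE) satisfies an oracle inequality with leading constant one, relative to all axis-parallel piecewise-linear trees that use at most $D$ variables on each path. The remainder is proportional to $D$ and decays logarithmically (Theorem 2).

3. If $s$ variables enter nonlinearly and $K$ is fixed, a suitably tuned tree is minimax in mean absolute error up to a logarithm (Theorem 3). A variant achieves this without knowledge of $s$, and for the gradient too (Theorem 5).

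4. If the nonlinear part is also smooth and strongly convex, the look-ahead stops at a size that we determine up to constants. For fixed $K$ and suitable tuning, this gives the optimal uniform rates (Theorem 4).

To our knowledge these are the first such guarantees for a tree that splits on residual signs. The same data are used for splitting and fitting, and no balance is imposed on the cuts.

Several ideas come from earlier work. Blanc, Lange and Tan (2020) compared greedy and optimal classification trees for monotone targets by means of the resampling argument of O'Donnell, Saks, Schramm and Servedio (2005). Theorem 2 follows their plan, with convex functions and linear leaves in place of monotone functions and constant leaves. The visibility of convex structure in marginal quantities appears in Xu, Chen and Lafferty (2016) for conditional means, and in De, Nadimpalli and Servedio (2022) for symmetric sets in Gaussian space. Mirebeau and Cohen (2012) used convexity to analyze noiseless greedy bisection of triangles. Our transport argument uses the map of Knothe (1957) on the cube, in the manner of Klartag (2014).

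Section 2 recalls the algorithm. Section 3 studies the two tests, and Section 4 states the results for the tree. Section 5 contains some remarks. The theorems are proved in the Appendix.

## 2. The Recursive Partitioning Algorithm

### 2.1. Split selection

The $N$ cases in a node are treated as follows.

1. A linear model in all $K$ regressors is fitted by least squares. Cases with nonnegative residuals form class 1, and the others form class 2.

2. For each $k$, two pooled two-sample $t$ statistics are computed. The first compares the values of $X_k$ in the two classes. The second, Levene's statistic, compares the absolute deviations of $X_k$ from its class mean.

3. The smallest of the $2K$ two-sided P-values, on $N-2$ degrees of freedom, is denoted by $\alpha$. The corresponding variable is cut at the average of its two class means.

A node is left unsplit if these steps are undefined or leave a child empty. When least squares is singular, any fit based on the cases in the node may be used.

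### 2.2. Stopping rule

The tuning parameters are $f,\eta\in(0,1)$, an integer $V\ge2$, and a size $m$, called MINDAT in the original. A node with at most $m$ cases is terminal. Otherwise its cases are divided at random into $V$ parts whose sizes differ by at most one. Each part serves in turn as test set, with the rest as training set.

1. A look-ahead tree is grown on the training set by the rule of Section 2.1, down to nodes of at most $m$ cases.

2. Each P-value $\gamma$ of an internal node defines a subtree, in which a node is split if it and all its ancestors have $\alpha\le\gamma$.

3. Let $\xi_0$ be the test mean square error of the unsplit training fit. The part votes for a split if some subtree has test mean square error $\xi<(1-f)\xi_0$.

The node is split, using all its cases, if the proportion of votes exceeds $\eta$. (The indexing in the original listing can make the reference tree nontrivial. We follow the accompanying text, which specifies the unsplit node.)

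We write $\hat g_t$ for the least squares fit in a leaf $t$, and $\hat g$ for the resulting piecewise-linear estimate.

### 2.3. Smoothing by weighted averaging

Let $t_\tau$ be a box concentric with the leaf $t$, with sides at most three times as long. Let $W(x,t)$ be nonnegative weights that sum to one over the leaves and vanish for $x\notin t_\tau$. The smoothed estimates of $g$ and $\nabla g$ are $\sum_tW(x,t)\hat g_t(x)$ and $\sum_tW(x,t)\nabla\hat g_t$.

## 3. Analysis of the Residual Signs

We use the following conditions.

**Condition (a):** The regressors are independent. Each has a log-concave density on $[0,1]$ with values in $[1/b,b]$.

**Condition (b):** The error is independent of $X$, has mean zero, and is sub-Gaussian. Its density $\phi$ is positive and log-concave on the real line.

**Condition (c):** $g(x)=\beta_0+\beta^Tx+g_0(x)$, where $g_0$ is convex on $[0,1]^K$, $|g_0|\le B$, and $g_0$ is $B$-Lipschitz in the Euclidean norm.

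**Condition (d):** $g_0$ depends only on the variables in an unknown set $J$ of size $s\ge1$.

Conditions (a)–(c) are assumed throughout, and (d) only where stated. Normal errors satisfy (b). The letters $c$ and $C$ denote positive constants that may change from one occurrence to the next. They depend only on $b$, $B$, $V$ and $\phi$, and also on $s$ wherever (d) is assumed. They do not depend on $n$, $K$, $f$, $\eta$ or $m$.

Let $P$ be the law of $X$. For a box $t$, write $E$ and $\|\cdot\|_t$ for the expectation and the $L_2$ norm given $X\in t$. Let $U_k$ be $X_k$ rescaled so that the $k$th side of $t$ becomes $[0,1]$. Let $\ell_t$ be the population least squares fit on $t$, and put $r=r_t=g-\ell_t$. The operator $E_k$ averages over $U_k$, and $\Pi_k$ fits a least squares line in $U_k$, in both cases with the other variables held fixed. Define
$$e(t)=E|r|,\qquad I_k(t)=E|r-E_kr|,\qquad \kappa_k(t)=E|r-\Pi_kr|.$$
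These measure the lack of fit, the influence of variable $k$ on the residual, and the curvature along that variable.

The population classes are $\{Y\ge\ell_t(X)\}$ and its complement. Let $\mu_{kj}$ be the mean of $U_k$ in class $j$, and let $d_{kj}$ be the mean of $|U_k-\mu_{kj}|$ in that class. The two tests respond to
$$S_k(t)=|\mu_{k1}-\mu_{k2}|+|d_{k1}-d_{k2}|,\qquad S(t)=\max_kS_k(t).$$

**Theorem 1.** *For every box and every $k$,*
$$c\,\kappa_k^2\le S_k\le C I_k,\qquad I_k\le C\kappa_k^{1/2}.\tag{1}$$
*If Condition* (d) *holds, then also*
$$S_k\le C(\kappa_k e)^{1/2},\qquad c\,e\le S\le Ce.\tag{2}$$

The reason is as follows. If $F$ is the distribution function of $\epsilon$, a residual is negative with conditional probability $F(-r)$, which is log-concave. So is its marginal along $U_k$. Such a marginal crosses its mean at most twice, and therefore the two tests together can miss it only if it is constant. A constant marginal is a case of equality in the Prékopa–Leindler inequality, which forces the cross-sections to be translates of one another. A cube leaves no room for translation, so the cross-sections coincide.

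## 4. Large-Sample Results

Let $n\ge3$ and $\delta=K\log n/n$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms under $P$, so that the PMSE is $\mathrm{Var}(\epsilon)+\|\hat g-g\|_2^2$. Gradients are measured in the Euclidean norm. Theorems 2–4 concern the algorithm of Section 2, with any $\eta$ and any fixed $V$.

Let $\mathcal T_D$ be the set of functions that are affine on the leaves of some finite axis-parallel tree with at most $D$ distinct split variables on each path. It contains all piecewise-linear trees of depth $D$.

**Theorem 2.** *Suppose that $CK\log n\le m<n$. With probability at least $1-C/n$, for every $D\ge1$,*
$$\|\hat g-g\|_2^2\le\inf_{T\in\mathcal T_D}\|T-g\|_2^2+CD\left\{f+\frac{K\log n}{m}+\frac1{\log(n/m)}\right\}^{1/16}.$$

**Corollary.** *Let $K$ vary with $n$, and suppose that $f\to0$, $m/n\to0$ and $K\log n/m\to0$. Then $\|\hat g-g\|_2\to0$ in probability, uniformly over the functions in Condition* (c) *for which $g_0$ is $B$-Lipschitz in the maximum norm.*

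To see this, we use a theorem of Austin (2016). For each $a>0$ there is a $D$, free of $K$, such that every function on $[0,1]^K$ that is 1-Lipschitz in the maximum norm lies within $a$, in Lebesgue $L_1$, of a function of $D$ coordinates. The marginal quantile functions are $b$-Lipschitz and $g_0$ is bounded, so the corresponding statement holds for $g_0$ in $L_2(P)$. A linear function plus a square-integrable function of $D$ coordinates lies in the closure of $\mathcal T_D$. The corollary now follows from Theorem 2.

Under Condition (d) the rate is polynomial.

**Theorem 3.** *Suppose that* (d) *holds and $CK\log n\le m<n$. With probability at least $1-C/n$,*
$$\|\hat g-g\|_1\le C\left\{(m/n)^{2/s}+(K\log n/m)^{1/2}+f^{1/2}\right\}.$$
*For $m\asymp n\delta^{s/(s+4)}$ and $f\le\delta^{4/(s+4)}$, the bound is $C\delta^{2/(s+4)}$.*

In the next result $m$ may be a fixed number, and the size of the tree is set by cross-validation alone.

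**Theorem 4.** *Suppose that* (d) *holds, that $g_0$ is twice continuously differentiable, and that its Hessian in the variables $J$ has eigenvalues in $[1/B,B]$. Let $C\delta^{4/(s+4)}\le f<1$ and $m\le cnf^{s/4}$. With probability at least $1-C/n$, no variable outside $J$ is cut, and every side of every leaf in a direction of $J$ has length between $cf^{1/4}$ and $Cf^{1/4}$. Moreover,*
$$cf\le\|\hat g-g\|_2^2\le Cf,\qquad \sup|\hat g-g|\le C(Kf)^{1/2},\qquad \sup|\nabla\hat g-\nabla g|\le Cf^{1/4}.$$
*The two uniform bounds also hold for the smoothed estimates.*

The last theorem keeps the split rule but changes the stopping rule.

**Theorem 5.** *Suppose that* (d) *holds. Let a node be split if and only if $\alpha\le\exp(-\Lambda)$, where $CK\log n\le\Lambda\le n$. With probability at least $1-C/n$,*
$$\|\hat g-g\|_1\le C(\Lambda/n)^{2/(s+4)},\qquad \|\nabla\hat g-\nabla g\|_1\le C(\Lambda/n)^{1/(s+4)}\log n.$$

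For fixed $K$ and large $n$, the choice $\Lambda=K\log^2n$ is admissible. It requires no knowledge of $s$, $B$ or the error variance.

For normal errors, Stone (1982) shows that the optimal $L_1$ rates for a twice differentiable function of $s$ variables and for its gradient are $n^{-2/(s+4)}$ and $n^{-1/(s+4)}$. In the uniform norm, $n$ is replaced by $n/\log n$. The lower bounds use sums of bumps with small second derivatives. Adding the known function $\sum_{k\in J}x_k^2$ puts these in the class of Theorem 4, when $B$ is large enough. Thus, for fixed $K$, Theorems 3 and 5 are optimal up to logarithms. Theorem 4, with the smallest permitted $f$, gives exactly the optimal uniform rates.

## 5. Concluding Remarks

1. Chaudhuri et al. (1994) motivated Levene's test by considering a convex function. Theorem 1 shows that, under our conditions, their pair of tests detects every convex departure from linearity, however large or asymmetric.

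2. In the setting of Theorem 4, the excess PMSE is of exact order $f$. This agrees with the intended meaning of that parameter. It also shows that a fixed value such as $f=0.2$ does not give consistency.

3. The results have limits. Only linear pieces are treated, and independence of the regressors is used throughout. For general convex functions, near-optimality is proved in absolute error and is not claimed in squared error. The exponent $1/16$ and the dependence on $K$ are not claimed to be sharp. The selection of $f$ and $m$ by an outer cross-validation is not analyzed.

## Appendix: Proofs

### A.1. Proof of Theorem 1

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. In particular $F$ is log-concave.

Fix a box and work in the coordinates $U$. They are independent, with log-concave densities between $b^{-2}$ and $b^2$. Let $Z_k$ be $U_k$ standardized, so that $|Z_k|\le C$ and $\Pi_k$ is bounded on $L_1$. Put $\omega(y)=y(1-y)$. For Lipschitz $\psi$,
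$$E\psi(U_k)Z_k=\int_0^1\psi'(y)\tau_k(y)\,dy,\quad\text{where }\tau_k(y)=EZ_k1(U_k>y)\text{ and }|\tau_k|\le C\omega.\tag{3}$$

We have $r=g_0-Eg_0-\sum_kZ_kE(g_0Z_k)$. Evaluating the tangent plane of $g_0$ at the vertex toward which the gradient points gives $\sum_k\omega(u_k)|\partial_kg_0(u)|\le2B$ almost everywhere. By (3), $\sum_k|Eg_0Z_k|\le C$. Hence $r$ is convex, bounded by $C$, and $C$-Lipschitz. Under (d) it depends only on the variables in $J$.

It follows that $w=F(-r)$ is log-concave, with values in $[c,1-c]$. Each class therefore has probability at least $c$, and within each class the density of $U_k$ lies in $[c,C]$.

With $p=Ew$, the class means of a function $\psi(U_k)$ differ by $\pm\mathrm{cov}\{w,\psi(U_k)\}/\{p(1-p)\}$. Centering the absolute deviations at $EU_k$, which lies between $\mu_{k1}$ and $\mu_{k2}$, changes $d_{k1}-d_{k2}$ by at most $|\mu_{k1}-\mu_{k2}|$. Thus
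$$S_k\asymp|\mathrm{cov}(w,U_k)|+|\mathrm{cov}(w,|U_k-EU_k|)|.\tag{4}$$

**Lemma 1.** *Let $U$ have a density between $b^{-2}$ and $b^2$ on $[0,1]$, and let $a\in[c,1-c]$. Let $\rho$ be continuous and concave. Suppose that $\psi$ has the sign of $\rho$, that $c|\rho|\le|\psi|\le C|\rho|$, and that $E\psi(U)=0$. Then, for some $\theta\in[-1,1]$,*
$$E|\psi(U)|\le C\,E\{\psi(U)(\theta U-|U-a|)\}.$$

*Proof.* We may assume that $\rho^*=\max\rho>0$, since otherwise $\psi=0$ almost everywhere. The set $\{\rho>0\}$ is an interval with endpoints $y_1<y_2$. Concavity gives
$$|\rho(u)|\ge\rho^*\min(|u-y_1|,|u-y_2|),\qquad 0\le u\le1.$$
Let $\theta u+\theta_0$ agree with $|u-a|$ at $y_1$ and $y_2$, and put $\chi(u)=\theta u+\theta_0-|u-a|$. Then $\psi\chi\ge0$ everywhere. On one of $[0,a]$ and $[a,1]$, the function $\chi$ is affine with slope of modulus at least one. Therefore $E\psi\chi\ge c\rho^*$. Finally, $E|\psi|=2E\psi_+\le C\rho^*$. ∎

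Since $r$ is orthogonal to affine functions and $\Pi_k$ is self-adjoint, $E\{r|U_k-a|\}=E\{(r-\Pi_kr)|U_k-a|\}$. Applying Lemma 1 on each line with $\psi=\rho=\Pi_kr-r$, we get
$$E\{r\,|U_k-a|\}\ge c\,\kappa_k\qquad\text{for }a\in[c,1-c].\tag{5}$$

*Upper bounds in (1).* The variable $F(-E_kr)$ is independent of $U_k$, and $F$ is Lipschitz. So (4) gives $S_k\le CI_k$.

In bounding $I_k$ we may take $g_0$ smooth. Indeed, it can be extended to a Lipschitz convex function on $R^K$ and mollified, and the quantities concerned are continuous under uniform convergence. Two integrations by parts on each line, applied to $r-\Pi_kr$, give
$$Q_k:=E\{\omega(U_k)^2\partial_k^2r\}\le C\kappa_k.\tag{6}$$
Write $u=(y,z)$, where $y=u_k$. By (3),
$$r-E_kr=(r-\Pi_kr)+Z_kA,\qquad A(z)=\int_0^1\tau_k(y)\,\partial_kr(y,z)\,dy,\tag{7}$$
and $EA=ErZ_k=0$.

Let $\pi(z)$ be the density of the other coordinates. By Prékopa's theorem, $\log\int \exp\{-r(y,z)\}\pi(z)\,dz$ is concave in $y$. Its second derivative is the variance of $\partial_kr$ minus the mean of $\partial_k^2r$, both under the density proportional to $\exp\{-r(y,\cdot)\}\pi$. That density is within constant factors of $\pi$. Hence
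$$\mathrm{Var}_\pi\,\partial_kr(y,\cdot)\le C\,E_\pi\,\partial_k^2r(y,\cdot).$$
The Cauchy–Schwarz inequality now gives $EA^2\le CQ_k$. As $\kappa_k\le C$, (6) and (7) yield $I_k\le C\kappa_k^{1/2}$.

*Lower bound in (1).* The marginal $\bar w(y)=\int w(y,z)\pi(z)\,dz$ is log-concave. Lemma 1, with $\rho=\log(\bar w/p)$ and $\psi=\bar w-p$, together with (4), gives
$$\int_0^1|\rho|\le CS_k.\tag{8}$$

Fix $y_0,y_1\in[0,1]$ with midpoint $\bar y$. For a function of $y$, write $\Delta\psi=\{\psi(y_0)+\psi(y_1)\}/2-\psi(\bar y)$. We claim that
$$E_\pi\Delta r\le C(-\Delta\rho)^{1/2}.\tag{9}$$

Let $\pi_i(z)=w(y_i,z)\pi(z)/\bar w(y_i)$ for $i=0,1$, and let $R$ be the Knothe map from $\pi_0$ to $\pi_1$. Thus $R_j$ depends on $z_1,\ldots,z_j$, and is the increasing map in $z_j$ that carries the corresponding conditional law under $\pi_0$ to that under $\pi_1$. Write $R_j'=\partial R_j/\partial z_j$. All these conditional densities lie in $[c,C]$, because $w$ does. Hence $c\le R_j'\le C$. Also $\pi_0(z)=\pi_1(Rz)\prod_jR_j'$.

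Put $\Phi=-\log w$ and $\bar z=(z+Rz)/2$, and let
$$\zeta(z)=\tfrac12\{\Phi(y_0,z)+\Phi(y_1,Rz)\}-\Phi(\bar y,\bar z)\ge0.$$
Substitute $\bar z$ in the integral defining $\bar w(\bar y)$, one coordinate at a time. By log-concavity of $\pi$,
$$\bar w(\bar y)\ge\{\bar w(y_0)\bar w(y_1)\}^{1/2}\int \exp\{\zeta(z)\}\prod_j\frac{1+R_j'}{2(R_j')^{1/2}}\;\pi_0(z)\,dz.$$
Jensen's inequality then gives
$$-\Delta\rho\ge E_{\pi_0}\zeta+c\sum_jE_{\pi_0}(R_j'-1)^2.$$
The function $R_j-z_j$ vanishes at $z_j=0$, so its square is at most $\int_0^1(R_j'-1)^2dz_j$. Summing over $j$, we obtain $E_{\pi_0}|Rz-z|^2\le-C\Delta\rho$.

Since $\Phi$ is $C$-Lipschitz, $\Delta\Phi(\cdot,z)\le\zeta(z)+C|Rz-z|$. Since $\Phi$ is a convex function of $r$ with derivative at least $c$, we also have $\Delta\Phi\ge c\Delta r\ge0$. Finally $\pi\le C\pi_0$ and $-\Delta\rho\le C$. This proves (9).

The midpoint of two independent uniform variables has density $2-4|y-\frac12|$. Therefore
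$$\iint\Delta\psi\,dy_0\,dy_1=\int_0^1\psi(y)\left(4|y-\tfrac12|-1\right)dy.$$
The right side vanishes for affine $\psi$. For convex $\psi$, Lemma 1 with uniform $U$ shows that it is at least $c$ times the $L_1$ distance from $\psi$ to the affine functions. Integrating (9) over $y_0$ and $y_1$, and using (8), we get $c\kappa_k\le(\int|\rho|)^{1/2}\le CS_k^{1/2}$.

*Proof of (2).* In one variable, $E|\psi-E\psi|\le C\int\omega|\psi'|$. For smooth $g_0$, convexity gives $|\partial_k\partial_lr|\le(\partial_k^2r\,\partial_l^2r)^{1/2}$. So, with sums over $l\in J\setminus\{k\}$,
$$E|A|\le\sum_lE|A-E_lA|\le C\sum_lE\{\omega(U_k)\omega(U_l)|\partial_k\partial_lr|\}\le C\sum_l(Q_kQ_l)^{1/2}.$$
As $\kappa_l\le Ce$, we obtain $I_k\le C(\kappa_ke)^{1/2}$. This gives both upper bounds in (2). Since $e\le\sum_{k\in J}I_k$, it also gives
$$\max_k\kappa_k\ge ce.\tag{10}$$

The residual is a Lipschitz function of $s$ variables, so $\sup|r|\le Ce^{1/(s+1)}$. Hence $w=F(0)-\phi(0)r+o(|r|)$ uniformly as $e\to0$. By (4), (5) and (10), there is a constant $e_0>0$ such that $S\ge ce$ whenever $e\le e_0$. If $e>e_0$, then (1) and (10) give $S\ge ce^2\ge ce_0e$. ∎

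### A.2. Comparison with an arbitrary tree

**Lemma 2.** *For every box $t$ and every $T\in\mathcal T_D$,*
$$\|r_t\|_t^2\le\|g-T\|_t^2+CD\,S(t)^{1/4}.$$

*Proof.* Regard the tree as reading coordinates $k_1,k_2,\ldots$ of $U$, each at most once and at most $D$ in all. Let $U^j$ be $U$ with the first $j$ coordinates read replaced by independent copies. Let $\tilde U$ be $U$ with all the coordinates read so replaced.

Given the first $j$ values read, $U^j$ has the original law of $U$, and the next index $k_{j+1}$, if any, is determined. The vector $U^{j+1}$ is obtained from $U^j$ by resampling that coordinate. Hence $E|r(U)-r(\tilde U)|\le2D\max_kI_k$.

Put $T_0=T-\ell_t$. Given all the values read, $T_0(U)$ is an affine function of the unread coordinates, and so of $\tilde U$. The conditional law of $\tilde U$ is again the original one. Since $r$ is orthogonal to affine functions, $Er(\tilde U)T_0(U)=0$. Therefore
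$$\|r\|_t^2-\|r-T_0\|_t^2=2E[\{r(U)-r(\tilde U)\}T_0(U)]-ET_0^2\le E\{r(U)-r(\tilde U)\}^2\le CD\max_kI_k.$$
By (1), $I_k\le CS_k^{1/4}$. ∎

### A.3. Sampling errors

The hypotheses of Theorems 2–5 allow us to assume that $\delta$ is small, so that $K\le n$. Put a mesh of spacing $n^{-4}$ on each axis. With probability at least $1-C/n$, no mesh interval contains two observed values. Every cut can then be moved to an adjacent mesh point without any case changing sides. The fits, statistics and votes are unchanged. We analyze the moved tree.

There are at most $n^{9K}$ mesh boxes. Attach to each one, in advance, an independent random division of its cases into $V$ parts. Call a mesh box *large* if $P(t)\ge C_0\delta$, and put
$$\nu=\nu(t)=\{\delta/P(t)\}^{1/2}.$$
A *sample of $t$* is either the set of all cases in $t$, or the intersection with $t$ of a training set attached to a mesh box containing $t$. The *gain* of a partition of $t$ is the decrease in squared error, in the norm $\|\cdot\|_t$, when $\ell_t$ is replaced by the population fits on the pieces.

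**Lemma 3.** *If the constant $C_0$ is large enough, then with probability at least $1-C/n$ the following hold for every large $t$.*

(i) *Each sample of $t$ has between $nP(t)/12$ and $2nP(t)$ cases. Its least squares fit $\hat\ell$ satisfies $\|\hat\ell-\ell_t\|_t\le C\nu$.*

(ii) *For each sample of $t$, the cut leaves each child at least a constant fraction $c_0$ of the side and of $P(t)$, and*
$$cP(t)S(t)^2-C\delta\le n^{-1}\log(1/\alpha)\le CP(t)S(t)^2+C\delta.\tag{11}$$
*There is a constant $C_1$ such that, if $S(t)\ge C_1\nu$, the chosen variable has $S_k(t)\ge cS(t)$.*

(iii) *For each test set attached to $t$, we have $c\le\xi_0\le C$. Every subtree in the look-ahead has $\xi_0-\xi\le C(\sup_tr_t^2+\nu^2)$.*

(iv) *Consider any such test set and any tree partition of $t$ into $M$ large boxes, with gain $G$. The test error $\xi$ of the piecewise training fit satisfies $\xi_0-\xi\ge G/2-CM\nu^2$.*

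*Proof.* For fixed boxes we make each failure probability at most $n^{-100K}$, and then take a union bound. We use Bernstein's inequality and the standard net argument for random matrices (see Vershynin (2018)).

(i) The sizes follow from binomial tail bounds, since a training set contains at least a third of the cases of its box. Given its size $N$, a sample consists of independent cases from the law restricted to $t$. The vector $(1,Z_1,\ldots,Z_K)$ is isotropic and sub-Gaussian with constant $C$. The variable $Y-\ell_t=r+\epsilon$ is sub-Gaussian and orthogonal to it. Bernstein's inequality over a net of the unit sphere shows that the Gram matrix is within $C\nu$ of the identity. It also shows that the average score has norm at most $C\nu$. This proves (i).

(ii) Consider the events $H\cap\{U_k\le y\}$, where $H$ is a half-space of $R^{K+1}$. They have at most $n^{CK}$ traces on $2n$ points. By the inequality of Vapnik and Chervonenkis (1971), their frequencies are uniformly within $C\nu$ of their probabilities. Replacing $\{Y<\hat\ell\}$ by $\{Y<\ell_t\}$ changes these probabilities by at most $(\sup\phi)\|\hat\ell-\ell_t\|_t\le C\nu$.

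The class proportions and the class distribution functions of each $U_k$ are thus within $C\nu$ of their population values. So are all the moments in the two statistics. The population class densities are bounded. Hence the class means lie in $[c,1-c]$, and both pooled variances are at least $c$. This gives the claim about the cut.

It also shows that the larger absolute statistic for variable $k$, divided by $N^{1/2}$, lies between $cS_k-C\nu$ and $CS_k+C\nu$. The claim about the chosen variable follows.

Let $x$ be the largest absolute statistic and let $d=N-2$. Conditioning on the chi-squared variable in Student's ratio gives
$$\Pr\{|N(0,1)|>x\}\le\alpha\le(1+x^2/d)^{-d/2}.$$
The left side uses Jensen's inequality and the right side the normal tail bound. Since $x^2\le Cd$, we get $cx^2\le\log(1/\alpha)\le x^2+C$, and (11) follows.

(iii) Condition on the training cases and the test regressors. For each of the at most $n$ fits, the differences $a_i$ between the fit and $g$ at the test cases are then fixed. The sub-Gaussian bound gives $2|\sum\epsilon_ia_i|\le\sum a_i^2+CK\log n$, however large the $a_i$ are. With bars denoting test averages,
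$$\overline{\epsilon^2}-C\nu^2\le\xi\le\overline{\epsilon^2}+2\overline{a^2}+C\nu^2.$$
Bernstein's inequality gives $c\le\overline{\epsilon^2}\le C$. Applied conditionally on the training cases, it also gives $\overline{(\hat\ell-\ell_t)^2}\le C\nu^2$. So the unsplit fit has $\overline{a^2}\le2\sup_tr_t^2+C\nu^2$. This proves (iii).

(iv) Fix the partition, and condition on training cases for which (i) holds on $t$ and on each piece. Let $\hat T$ be the piecewise fit, and put $L=\hat T-\hat\ell$. By (i), the squared distance from $\hat T$ to the piecewise population fit is at most $CM\nu^2$. Hence $\|L\|_t\le G^{1/2}+CM^{1/2}\nu$, and
$$\Xi=(Y-\hat\ell)^2-(Y-\hat T)^2=L\{2(Y-\hat T)+L\}$$
has mean at least $G-CM\nu^2$.

On a piece $t'$ we have $\|\hat\ell-\ell_t\|_{t'}\le C\nu(t)\{P(t)/P(t')\}^{1/2}\le C$, and so $\|L\|_{t'}\le C$. There $L$ is affine, hence sub-Gaussian with constant $C\|L\|_{t'}$. Also $Y-\hat T$ is sub-Gaussian there with constant $C$. Summing over the pieces gives $E|\Xi|^j\le j!\,C^j\|L\|_t^2$ for $j\ge2$.

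Bernstein's inequality, at failure probability $n^{-100KM}$, bounds the deviation of the test average of $\Xi$ by
$$C(M^{1/2}\nu\|L\|_t+M\nu^2)\le G/2+CM\nu^2.$$
There are at most $n^{6M}$ tree partitions with $M$ large pieces, so a union bound completes the proof. ∎

From now on we work on the event of Lemma 3. In each theorem we shall see that all nodes of the final tree are large. There are then at most $n$ leaves, with sides at least $c/n$. On a leaf, before or after the cuts are moved, the error of the fit is at most $CK^{1/2}$ and that of its gradient is at most $Cn$. The move affects a set of probability at most $Cn^{-3}$. It therefore changes the integrated errors by at most $Cn^{-2}$, which is negligible in every statement. The uniform bounds will be proved on enlarged leaves, which covers the move.

### A.4. The stopping rule

Call a large box *informative* if $S(t)\ge C_1\nu(t)$. Let $\Gamma(t)$ be the gain of a cut selected from a sample of $t$, say at $U_k=a$. The function $|U_k-a|$ is affine on both children and is bounded by one. So (5) gives $\Gamma(t)\ge c\kappa_k^2$. By Lemma 3(ii) and Theorem 1, an informative box satisfies
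$$\Gamma(t)\ge cS(t)^{2q}\tag{12}$$
with $q=2$. Under (d), its chosen variable also satisfies
$$k\in J,\qquad \kappa_k(t)\ge c\,e(t),\tag{13}$$
and (12) holds with $q=1$.

**Lemma 4.** *Let $t$ be a large node. Take $q=2$, or $q=1$ under* (d).

(i) *If $t$ has more than $3m$ cases and $S(t)^{2q}\ge C(f+\nu^2)$, then $t$ is split.*

(ii) *If $\sup_tr_t^2+\nu^2\le cf$, then $t$ is not split.*

*Proof.* In case (ii), Lemma 3(iii) shows that no part votes for a split.

For (i), note that $S\le2$. So $P(t)S(t)^2\ge C_2\delta$, where $C_2$ can be made as large as we wish. Fix a training set. It has more than $m$ cases, so the root of its look-ahead tree is split. Consider the subtree for which $\gamma$ is the P-value of that root.

If a large node $t'$ is internal in this subtree, its P-value is at most $\gamma$. By (11),
$$P(t')S(t')^2\ge cP(t)S(t)^2\ge cC_2\delta.$$
For $C_2$ large enough, $t'$ is informative and its children are large. By induction, every node of the subtree is large, and the displayed inequality holds at every internal node.

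Let the subtree have $M\ge2$ leaves. Gains add over successive cuts. Summing over the internal nodes and using (12),
$$G=\sum_{t'}\frac{P(t')}{P(t)}\Gamma(t')\ge c\sum_{t'}\left\{\frac{P(t')}{P(t)}S(t')^2\right\}^q\ge c(M-1)S(t)^{2q}.$$
By Lemma 3(iv), $\xi_0-\xi\ge M\{cS(t)^{2q}-C\nu^2\}>f\xi_0$. Thus every part votes for a split. ∎

### A.5. Proof of Theorem 2

A large node that is split has more than $m$ cases, so its children have probability at least $c_0m/(2n)$. By induction, all nodes are large and
$$\nu(t)^2\le CK\log n/m.\tag{14}$$
In particular $\|\hat g-g\|_2^2\le C$, and we may assume that $n/m$ exceeds any given constant. There is then an integer $d\ge c\log(n/m)$ such that all nodes of depth less than $d$ have more than $3m$ cases.

Let $\mathcal P_j$ consist of the nodes of depth $j$ and the leaves of smaller depth. Put $\Gamma(t)=0$ for leaves. The approximation error $\sum_{\mathcal P_j}P(t)\|r_t\|_t^2$ is at most $C$ for $j=0$, and it decreases by $\sum_{\mathcal P_j}P(t)\Gamma(t)$ at the next level. For some $j<d$, this decrease is at most $C/d$.

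Every $t\in\mathcal P_j$ satisfies
$$S(t)^4\le C\{f+\nu(t)^2+\Gamma(t)\}.$$
For a leaf this is Lemma 4(i), and for an informative internal node it is (12). For any other node, $S^4\le4S^2\le C\nu^2$. Lemma 2 and Jensen's inequality now give, for every $T\in\mathcal T_D$,
$$\sum_{\mathcal P_j}P(t)\|r_t\|_t^2\le\|g-T\|_2^2+CD\{f+K\log n/m+1/d\}^{1/16}.$$
The final partition refines $\mathcal P_j$, so its approximation error is no greater. Its estimation error is at most $CK\log n/m$, by Lemma 3(i) and (14). The two errors add by orthogonality. ∎

### A.6. Proof of Theorem 3

Under (d), projection on the affine functions of the variables in $J$ is bounded on $L_1$. Hence, for disjoint boxes $t_i\subset t$,
$$\sum_iP(t_i)e(t_i)\le CP(t)e(t).\tag{15}$$

Let $h_k(t)$ be the length of the $k$th side of $t$. Let $H_k(t)$ be the increase of $\partial g/\partial x_k$ along the interior of that side, integrated over the cross-section of $t$ against the law of the other regressors. Over disjoint boxes, $\sum H_k(t)\le2B$. On an interval of length $h$, a convex function differs from an affine one by at most $h$ times the increase of its slope. Therefore
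$$P(t)\kappa_k(t)\le Ch_k(t)^2H_k(t).\tag{16}$$

**Lemma 5.** *Assume* (d). *Let $\mathcal C$ be a family of disjoint nodes with $P(t)\le v$, all of whose proper ancestors are informative. Then $\sum_{\mathcal C}P(t)e(t)\le Cv^{2/s}$.*

*Proof.* Since $e\le C$, we may assume that $bv^{1/s}<1$. By (13), only variables in $J$ have been cut above $t\in\mathcal C$. So $t$ has a side of length at most $bv^{1/s}$. Some proper ancestor was therefore cut along a side of length at most $h=bv^{1/s}/c_0$. Take the highest such ancestor for each $t$. The distinct nodes so obtained are disjoint. Applying (15), (13) and (16) to them bounds the sum by $Ch^2$. ∎

As before, all nodes are large and (14) holds. By Lemma 3(i), it suffices to bound $\sum P(t)e(t)$ over the leaves. We divide the leaves into three groups.

1. *Leaves with a proper ancestor that is not informative.* The highest such ancestors are disjoint and have $e\le CS\le C\nu$. By (14) and (15), this group contributes at most $C(K\log n/m)^{1/2}$.

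2. *Other leaves with at most $3m$ cases.* They have $P(t)\le Cm/n$. By Lemma 5, they contribute at most $C(m/n)^{2/s}$.

3. *The remaining leaves.* By Lemma 4(i) with $q=1$, they have $e\le CS\le C(f^{1/2}+\nu)$.

Adding the three contributions proves the theorem. ∎

### A.7. Proof of Theorem 4

Let $h(t)=\max_{k\in J}h_k(t)$. Taylor's theorem gives $\kappa_k\le Ch_k^2$ and $\sup_t|r_t|\le Ch^2$. Strong convexity and (6) give $\kappa_k\ge ch_k^2$ for $k\in J$. With (2), we obtain
$$\kappa_k\asymp h_k^2\quad(k\in J),\qquad S\asymp e\asymp\sup_t|r_t|\asymp h^2.$$

We show by induction that every node has been cut only in directions of $J$, and has all sides at least $c_1f^{1/4}$. The constant $c_1\le1$ is fixed below. The root has this property.

Any node with the property has $P(t)\ge(c_1/b)^sf^{s/4}$. So $\nu^2/f$ is as small as we wish, if the constant in the lower bound on $f$ is chosen large after $c_1$. In particular the node is large.

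If the node is split, Lemma 4(ii) forces $h^4\ge cf$, so the node is informative. By (13), the chosen $k$ lies in $J$ and $h_k\ge ch\ge cf^{1/4}$. The children keep a fraction $c_0$ of that side. None of the constants in this paragraph depends on $c_1$, so a small enough $c_1$ completes the induction.

Every leaf now has at least $cnf^{s/4}>3m$ cases. By Lemma 4(i), it has $S^2\le Cf$, that is, $h\le Cf^{1/4}$. This proves the claim about the sides. The bounds on $\|\hat g-g\|_2^2$ follow from $\|r_t\|_t^2\asymp f$ and $\nu^2\le f$.

Enlarge a leaf four times about its center, and intersect with the unit cube. On this set, $g$ and $\ell_t$ are both within $Cf^{1/2}$ of the tangent plane at the center. Their gradients are within $Cf^{1/4}$ of its slope. In the basis $1,Z_1,\ldots,Z_K$, the coefficient vector of $\hat g_t-\ell_t$ has norm at most $Cf^{1/2}$. So this function is at most $C(Kf)^{1/2}$ in modulus on the set, and its gradient is at most $Cf^{1/4}$. The uniform bounds follow. They pass to the smoothed estimates, which are convex combinations. ∎

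### A.8. Proof of Theorem 5

Put $\delta_1=\Lambda/n$ and $\lambda(t)=\{\delta_1/P(t)\}^{1/2}$, so that $\nu\le\lambda$. By (11), a large node that is split has $P(t)S(t)^2\ge c\delta_1$. It is therefore informative, and its children are large. Thus all nodes are large, and the depth is at most $C\log n$.

By (2) and (11), internal nodes have $e\ge c\lambda$ and leaves have $e\le C\lambda$. Hence $E|\hat g_t-g|\le C\lambda(t)$ on each leaf. Comparing each leaf with its parent,
$$\|\hat g-g\|_1\le C\sum_{\text{leaves}}P(t)\lambda(t)\le C\delta_1^{1/2}+C\sum_{\text{internal}}P(t)\lambda(t).$$
The internal nodes with $v/2<P(t)\le v$ fall into a bounded number of disjoint families. By Lemma 5, they contribute at most $C\min\{(\delta_1/v)^{1/2},v^{2/s}\}$. Summing over $v=1,\frac12,\frac14,\ldots$ gives
$$\sum_{\text{leaves}}P(t)\lambda(t)\le C\delta_1^{2/(s+4)},\tag{17}$$
which proves the first claim.

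Variables outside $J$ are never cut. By Lemma 3(i) and (17), the error in that part of the gradient is at most $C\delta_1^{2/(s+4)}$.

Now fix $k\in J$. Let $\psi$ be convex on an interval of length $h$, with slope increasing by $a$. On any subinterval of length $l$, it is within $al$ of an affine function. So $\sup|\psi|\le C(l^{-1}\int|\psi|+al)$. Optimizing over $l\le h$ gives
$$\int|\psi'|\le4\sup|\psi|\le Ch^{-1}\int|\psi|+C\Big(a\int|\psi|\Big)^{1/2}.$$
Apply this to $g-\hat g_t$ along lines in direction $k$. Integrating, summing over the leaves, and using the Cauchy–Schwarz inequality and (17), we find
$$\Big\|\frac{\partial(\hat g-g)}{\partial x_k}\Big\|_1\le C\delta_1^{1/(s+4)}\Big\{1+\sum_{\text{leaves}}\frac{P(t)\lambda(t)}{h_k(t)^2}\Big\}^{1/2}.$$

Leaves never cut along $k$ contribute at most $C$ to the last sum. Group the other leaves by their last ancestor $t'$ that was cut along $k$, so that $h_k(t)\ge c_0h_k(t')$. Compare each leaf with its parent, apply (15) at each depth, and then use (13) and (16). This gives
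$$\sum_{\text{leaves }t\subset t'}P(t)\lambda(t)\le C(\log n)P(t')e(t')\le C(\log n)h_k(t')^2H_k(t').$$
Nodes $t'$ of equal depth are disjoint, so $\sum_{t'}H_k(t')\le C\log n$. The sum in braces is therefore at most $C\log^2n$, and the second claim follows. ∎

## References

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* **211**, 221–238.

Blanc, G., Lange, J. and Tan, L.-Y. (2020). Provable guarantees for decision tree induction: the agnostic setting. *Proc. 37th International Conference on Machine Learning.*

Chaudhuri, P., Huang, M.-C., Loh, W.-Y. and Yao, R. (1994). Piecewise-polynomial regression trees. *Statist. Sinica* **4**, 143–167.

Chaudhuri, P., Lo, W.-D., Loh, W.-Y. and Yang, C.-C. (1995). Generalized regression trees. *Statist. Sinica* **5**, 641–666.

Chaudhuri, P. and Loh, W.-Y. (2002). Nonparametric estimation of conditional quantiles using quantile regression trees. *Bernoulli* **8**, 561–576.

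Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* **50**, 3415–3438.

De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. *Proc. 13th Innovations in Theoretical Computer Science Conference.*

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

Hannah, L. A. and Dunson, D. B. (2013). Multivariate convex regression with adaptive partitioning. *J. Mach. Learn. Res.* **14**, 3261–3294.

Klartag, B. (2014). Concentration of measures supported on the cube. *Israel J. Math.* **203**, 59–80.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* **119**, 525–537.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4**, 39–52.

Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.

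Loh, W.-Y. (2002). Regression trees with unbiased variable selection and interaction detection. *Statist. Sinica* **12**, 361–386.

Mirebeau, J.-M. and Cohen, A. (2012). Greedy bisection generates optimally adapted triangulations. *Math. Comp.* **81**, 811–837.

O'Donnell, R., Saks, M., Schramm, O. and Servedio, R. A. (2005). Every decision tree has an influential variable. *Proc. 46th IEEE Symposium on Foundations of Computer Science*, 31–39.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Raymaekers, J., Rousseeuw, P. J., Verdonck, T. and Yao, R. (2024). Fast linear model trees by PILOT. *Machine Learning* **113**. arXiv:2302.03931.

Schlosser, L., Hothorn, T. and Zeileis, A. (2019). The power of unbiased recursive partitioning: a unifying view of CTree, MOB, and GUIDE. arXiv:1906.10179.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* **43**, 1716–1741.

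Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. *Ann. Statist.* **44**, 2624–2660.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
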